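# Optimal Link Functions for Solving Games with Relative Regret Errors: The Minimax Rate of Approximate Regret-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression counterfactual regret minimization ($f$-RCFR) converts estimated regrets into policies through a link function $f$, usually a polynomial or an exponential. We ask which link is best when every regret is known only up to a fixed relative error $\kappa<1$. For any $\kappa>0$, both standard families suffer linear regret, while a logarithmic link does not. We determine the best regret that any algorithm can guarantee from such estimates. With $n$ actions and $T$ rounds it is, up to universal constants,

$$
\min\left\{T,\ \sqrt{T\ln n}+\kappa T\ln\left(1+\frac{n}{\ln(2+\kappa^2T)}\right)\right\}.
$$

Two explicit link functions attain this rate for $\kappa\le1/2$. For larger errors it is attained by a rule that reads only the signs of the regrets. The lower bound covers randomized algorithms with unlimited memory. The upper bounds extend to $\Phi$-regret and give versions of $f$-RCFR whose exploitability vanishes even though their relative error never improves.

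## 1 Introduction

**Counterfactual regret minimization (CFR)** [17] approximates a Nash equilibrium of a zero-sum game by running a regret minimizer at every information state. In large games the regrets can be predicted by a function approximator, as in **regression CFR (RCFR)** [15] and Deep CFR [2]. The guarantees for these methods contain a term that grows with the absolute prediction error.

D'Orazio, Morrill, Wright and Bowling [4] extended this analysis to the **$(\Phi,f)$-regret-matching** algorithms of Greenwald, Li and Marks [6], in which a **link function** $f$ maps regrets to weights. They proved upper bounds for polynomial and exponential links. In their experiments exploitability reaches a plateau, and which link is better depends on the game and on the size of the error. Their results do not say whether the plateau is forced by the error or caused by the link.

We study this question for **relative error**. Suppose that each regret is estimated to within ten percent, and that the estimates never get better. This is the kind of guarantee provided by rounding to a fixed number of significant digits, or by regression on a logarithmic scale. Can any link still drive the average regret to zero, and what is the best possible rate?

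We answer both questions. Every polynomial link and every exponential link has linear regret under any fixed relative error. The link $\ln(1+\beta x^+)$ has sublinear regret under any relative error below one. Our main result is the minimax rate, simultaneously in the horizon, the number of actions and the error. It shows that the plateau can always be escaped, but that getting well below average regret $\kappa$ takes a number of rounds exponential in the number of actions. To our knowledge, neither sublinear regret nor an error-dependent lower bound was previously known in this model.

Several ingredients have precedents. Our link bounds use the potential method [3, 6, 8], and Theorem 4 follows the recipe of [4] with a new potential. Slowly growing weights are used in queueing to tolerate imperfect or outdated queue information [5, 13]. Waiting times have served there as substitutes for queue lengths [12], much as our counters substitute for regrets. Walton and Xu [14] explain the connection between such scheduling rules and approachability. Hiding one random sign for a block of rounds is the standard lower-bound device for delayed feedback [16]. Here the admissible block length depends on regrets that the learner influences, and handling this is the main difficulty. Corrupted instantaneous losses [1], partial monitoring [11] and ranking feedback [10] are related but different restrictions on what a learner sees.

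Section 2 defines the model, states the minimax rate, and presents the algorithms and the lower-bound construction. Section 3 derives equilibrium bounds for extensive-form games.

## 2 Online Decision Problems

### 2.1 Background

An **online decision problem (ODP)** has a set $A$ of $n\ge2$ actions. In round $t$ the learner chooses a policy $\sigma_t\in\Delta(A)$ and the environment chooses rewards $r_t\in[0,1]^A$. We write $x^+=\max\{x,0\}$, and $\delta_a$ for the point mass on $a$. Scalar functions act on vectors coordinatewise. All constants in $O$, $\Omega$ and $\Theta$ are universal.

#### 2.1.1 Action Transformations

An **action transformation** is a map $\phi:A\to\Delta(A)$. It acts on policies by $[\phi](\sigma)=\sum_a\sigma(a)\phi(a)$. For a finite set $\Phi$ of transformations, let

$$
\mu=\max_{a\in A}\,\bigl|\{\phi\in\Phi:\phi(a)\ne\delta_a\}\bigr|,
$$

and assume $\mu\ge1$. The external transformations $\Phi_{EXT}$ send every action to one fixed action, and we identify them with $A$. The internal transformations $\Phi_{INT}$ replace a single action by another. Both sets have $\mu=n-1$.

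#### 2.1.2 Regret

As in CFR, we use the regret of the policy rather than of a sampled action:

$$
\rho_t^\phi=r_t\cdot\bigl([\phi](\sigma_t)-\sigma_t\bigr),\qquad R_t^\phi=\sum_{k=1}^t\rho_k^\phi .
$$

Let $\alpha_t^\phi$ be the probability that $\sigma_t$ assigns to $\{a:\phi(a)\neq\delta_a\}$. Then

$$
|\rho_t^\phi|\le\alpha_t^\phi\le1,\qquad \sum_{\phi}\alpha_t^\phi\le\mu. \tag{1}
$$

A policy **matches** weights $Y\in\mathbb R_+^\Phi$ if it is a fixed point of $\sum_\phi Y^\phi[\phi]/\sum_\phi Y^\phi$. Every policy matches $Y=0$. For $\Phi_{EXT}$, matching means playing in proportion to $Y$. Given an estimate $\tilde R_{t-1}$ of $R_{t-1}$, **approximate $(\Phi,f)$-regret-matching** [4] plays a policy that matches $f(\tilde R_{t-1})$.

### 2.2 Approximate Regret-Matching with Relative Error

**Definition 1.** Estimates have *relative error* $\kappa$ if $|\tilde R_t^\phi-R_t^\phi|\le\kappa|R_t^\phi|$ for all $t$ and $\phi$.

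We compare link functions with every learner that has the same information. Such a learner sees the estimates but not the rewards. It may use all past estimates and policies, private randomness, and the values of $T$ and $\kappa$. The environment chooses $r_t$ and $\tilde R_t$ after seeing $\sigma_1,\dots,\sigma_t$. For $\Phi_{EXT}$, define

$$
V(T,n,\kappa)=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E\Bigl[\max_{a}(R_T^a)^+\Bigr].
$$

If $\kappa\ge1$, the zero vector is always an admissible estimate and the learner can be kept uninformed. We therefore assume $\kappa<1$. Throughout, let

$$
\Lambda=\ln(2+\kappa^2T).
$$

**Theorem 2.** *For all $T\ge1$, $n\ge2$ and $0\le\kappa<1$,*

$$
V(T,n,\kappa)=\Theta\Bigl(\min\bigl\{T,\ \sqrt{T\ln n}+\kappa T\ln(1+n/\Lambda)\bigr\}\Bigr).
$$

**Appendix B contains the proofs for this section.**

When $0<\kappa\ln n\le1$, the formula describes three stages. The optimal average regret first falls at the exact-information rate $\sqrt{(\ln n)/T}$. It then levels off at order $\kappa\ln n$, and stays there at least while $\Lambda\le\sqrt n$. Once $\Lambda\ge n$, it has order $\kappa n/\Lambda$ and tends to zero. In particular, if $\varepsilon/\kappa$ is below a universal constant, the number of rounds needed to guarantee average regret $\varepsilon$ is

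$$
\kappa^{-2}\exp\bigl(\Theta(\kappa n/\varepsilon)\bigr).
$$

### 2.3 Bounds for Specific Link Functions

#### 2.3.1 Polynomial and Exponential

For the two families studied in [4], the plateau can be permanent.

**Proposition 3.** *Let $n=2$ and $0<\kappa<1$. There are rewards and estimates of relative error $\kappa$ on which approximate $(\Phi_{EXT},f)$-regret-matching has regret at least*

1. *$\frac{T-1}{2}\tanh((p-1)\kappa)$, if $f(x)=(x^+)^{p-1}$ with $p>1$;*
2. *$\kappa(T-2)/40$, if $f(x)=e^{x/\tau}$, even when $\tau>0$ is tuned to $T$.*

#### 2.3.2 Logarithmic

A logarithm turns relative error into bounded additive error. Since it is also unbounded, that error matters less as the regrets grow.

**Theorem 4.** *Let $0<\kappa<1$, $\beta=\ln\frac1{1-\kappa}$ and $f(x)=\ln(1+\beta x^+)$. Under relative error $\kappa$, approximate $(\Phi,f)$-regret-matching guarantees, for every $T\ge1$,*

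$$
\max_{\phi\in\Phi}\frac1TR_T^\phi\le\frac{3\beta\mu}{\ln\bigl(1+\beta\sqrt{3\mu T}\bigr)}.
$$

This link does not depend on the horizon. As $\kappa\to0$, the policy tends to that of ordinary regret matching [7] and the bound tends to $\sqrt{3\mu/T}$. The proof uses only the inequality $\|f(\tilde R_t)-f(R_t)\|_\infty\le\beta$. One may therefore predict $f(R_t)$ directly, to a constant accuracy, and match the nonnegative predictions.

#### 2.3.3 Log-Exponential

For $\kappa\le1/2$, Theorem 4 is optimal when $n\le\Lambda$. With more actions, we use a link that is logarithmic on small regrets and exponential on large ones.

**Theorem 5.** *Let $0\le\kappa\le1/2$, and set*

$$
m=6\ln(2+|\Phi|/\Lambda),\qquad \tau=200\bigl(\kappa T+\sqrt{T/m}\bigr),\qquad \beta=\kappa+1/\tau .
$$

*Let $f(x)=\ln(1+\beta x^+)\,e^{x/\tau}$. Under relative error $\kappa$, approximate $(\Phi,f)$-regret-matching guarantees*

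$$
\max_{\phi\in\Phi}\frac1TR_T^\phi\le200\bigl(\kappa m+\sqrt{m/T}\bigr).
$$

### 2.4 Bounds for Large Errors

The bound in Theorem 4 deteriorates as $\kappa\to1$. An estimate with $\kappa<1$ still has the correct sign, however, and a learner with one counter per transformation needs nothing more.

Suppose the learner receives labels $z_t^\phi\in\{0,1\}$ after round $t$. They have **margin** $\gamma\ge0$ if $z_t^\phi=1$ implies $R_t^\phi\ge-\gamma$, and $z_t^\phi=0$ implies $R_t^\phi\le\gamma$. **Sign-matching** maintains

$$
C_0^\phi=0,\qquad C_t^\phi=z_t^\phi\,\bigl(C_{t-1}^\phi+\alpha_t^\phi\bigr),
$$

and matches the weights $\ln(1+C_{t-1})$ in round $t$.

**Theorem 6.** *With labels of margin $\gamma$, sign-matching guarantees, for every $T\ge1$,*

$$
\max_{\phi\in\Phi}R_T^\phi\le\gamma+\frac{4(1+\gamma)\mu T}{\ln(2T)}.
$$

Combining this with the lower bound of Theorem 2 at $\kappa=1/2$ shows that the minimax external regret from exact signs is $\Theta(\min\{T,nT/\ln(2T)\})$. Occasional gross mistakes can also be tolerated.

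**Corollary 7.** *Let $b\ge0$ be an integer with $2b+1<T$. Suppose that for each $\phi$, at most $b$ rounds have both $|R_t^\phi|>b$ and $z_t^\phi\ne\mathbf 1[R_t^\phi>0]$. Then sign-matching on batches of $2b+1$ rounds, using the majority label of each batch, guarantees*

$$
\max_{\phi\in\Phi}\frac1TR_T^\phi\le\frac{15\mu}{\ln(T/(2b+1))}.
$$

Thus a classifier with $b=o(T)$ suffices for vanishing average regret.

### 2.5 The Lower Bound

Near regret $x$, the environment can conceal a movement of about $\kappa|x|$. The integral

$$
I(c,h)=\int_{c-h}^{c+h}\frac{du}{1+\kappa|u|}
$$

therefore measures how many regret levels in $[c-h,c+h]$ the learner can tell apart. It controls how long the learner can delay an increase in regret.

**Lemma 8.** *There is a universal constant $K\ge1$ with the following property. Suppose the true regrets have just been reported, and all actions in two disjoint nonempty sets $A_1,A_2$ have regret $c\ge0$. For any $h>0$ and $0<\eta\le1/2$, the environment has a strategy with relative error $\kappa$, called a phase, such that against every learner:*

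1. *the phase ends with the true regrets reported, and with all actions in one of the two sets sharing a regret of at least $c+(1-\eta)h$;*
2. *its expected length, conditional on the past, is at most $\frac K\eta\bigl(1+h+hI(c,h)\bigr)$.*

The environment repeatedly splits the winning set in half, which allows $\lfloor\log_2n\rfloor$ phases. The first phase creates a small regret. About $\log_2\Lambda$ further phases each nearly double it, and the remaining phases raise it more slowly. The doubling phases produce the linear dependence on $n$ when $n\le\Lambda$. The later phases produce the factor $\ln(n/\Lambda)$.

## 3 Extensive-Form Games

### 3.1 Background

Consider a finite two-player zero-sum game with perfect recall and utilities $u_i(z)\in[-U,U]$ at terminal histories $z$. Player $i$ has information states $\mathcal S_i$, with actions $A(s)$ at state $s$. Write $D_i=\sum_{s\in\mathcal S_i}(|A(s)|-1)$. A profile is an **$\varepsilon$-Nash equilibrium** if no unilateral deviation gains more than $\varepsilon$.

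### 3.2 Counterfactual Regret Minimization

CFR places an ODP at each $s\in\mathcal S_i$, whose rewards are the **counterfactual values**

$$
v_i^\sigma(s,a)=\sum_{h\in s}\eta_{-i}^\sigma(h)\sum_z\eta^\sigma(ha,z)\,u_i(z).
$$

Here $\eta^\sigma_{-i}(h)$ is the contribution of chance and the opponent to the probability of history $h$, and $\eta^\sigma(ha,z)$ is the probability of reaching $z$ from $ha$. By perfect recall these values lie in $[-U,U]$. Let $R_{i,T}(s,a)$ denote the cumulative external regrets of this ODP.

**Theorem 9 (Zinkevich et al. [17]).** *If $\frac1T\sum_{s\in\mathcal S_i}\max_a(R_{i,T}(s,a))^+\le\varepsilon_i$ for $i=1,2$, then the profile of reach-weighted average policies is an $(\varepsilon_1+\varepsilon_2)$-Nash equilibrium.*

### 3.3 $f$-RCFR

The $f$-RCFR algorithm [4] runs approximate $(\Phi_{EXT},f)$-regret-matching at every information state. Below, regrets are divided by $2U$ before links or margins are applied.

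**Corollary 10 (relative error).** *Suppose all counterfactual regret estimates have relative error $\kappa$. After $T$ iterations, the average profile of $f$-RCFR is an $(\varepsilon_1+\varepsilon_2)$-Nash equilibrium, where*

$$
\varepsilon_i=\frac{6U\beta D_i}{\ln(1+\beta\sqrt{3T})}
$$

*for the link of Theorem 4. For $\kappa\le1/2$ and the link of Theorem 5, tuned at each state, one may take*

$$
\varepsilon_i=400U\sum_{s\in\mathcal S_i}\bigl(\kappa m_s+\sqrt{m_s/T}\bigr),\qquad m_s=6\ln(2+|A(s)|/\Lambda).
$$

**Corollary 11 (signs).** *If sign-matching is used at every information state, the same conclusion holds with $\varepsilon_i=8UD_i/\ln(2T)$ for exact signs. For the batched rule under the hypothesis of Corollary 7, it holds with $\varepsilon_i=30UD_i/\ln(T/(2b+1))$.*

*Proof of both corollaries.* The map $v\mapsto(v+U)/(2U)$ sends counterfactual values into $[0,1]$. It divides regrets by $2U$ and preserves signs and relative errors. States with one action have no regret. At every other state, apply the relevant bound from Section 2 with $\mu=|A(s)|-1$. Sum over states and use Theorem 9. ∎

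## 4 Conclusions

A fixed relative error below one does not prevent regret minimization or equilibrium computation. Polynomial and exponential links can plateau forever under such errors, while a logarithmic link converges. Theorem 2 gives the best possible rate for every horizon, number of actions and error level.

The results are theoretical and have three limitations. The final decay is logarithmic, and the lower bound shows that this is unavoidable in an adversarial ODP. The error tolerance is per coordinate, which is stronger than a relative bound on the norm of the error vector. Finally, sign-matching stores counters, so unlike the two links it reduces the information required but not the memory.

Our lower bound does not cover self-play in a fixed game, where faster convergence may be possible. The optimal dependence on $n$ for internal regret also remains open.

## A Existing Results

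**Lemma A.1 (Greenwald et al. [6]).** *Every $Y\in\mathbb R_+^\Phi$ has a matching policy. If $\sigma_t$ matches $Y$, then $Y\cdot\rho_t=0$ for every reward vector.*

Indeed, a stochastic matrix has a stationary distribution, and $Y\cdot\rho_t=r_t\cdot\sum_\phi Y^\phi([\phi](\sigma_t)-\sigma_t)$.

We also use an elementary implication. For $y\ge0$ and $B>0$,

$$
y\ln(1+y)\le B\quad\Longrightarrow\quad y\le\frac{B}{\ln(1+\sqrt B)}. \tag{2}
$$

For $y\ge\sqrt B$ this follows from monotonicity of the logarithm. For $y<\sqrt B$ it follows from $\ln(1+\sqrt B)\le\sqrt B$.

## B Proofs

### B.1 Proof of Proposition 3

*Polynomial link.* Label the actions so that $\sigma_1(1)\le1/2$, and alternate the rewards $(1,0),(0,1),\dots$. Before each round, report the regret of the action about to be rewarded multiplied by $1-\kappa$, and the other regret multiplied by $1+\kappa$.

The learner earns at most $1/2$ in round 1. In round 2 only action 1 has positive regret, so the learner earns zero. Let $t\ge3$, and assume inductively that every earlier round earned at most $1/2$. The action that will not be rewarded has a maximal cumulative reward, of at least $(t-1)/2$. The learner has earned at most $(t-2)/2$, so that action's regret is positive and maximal. The rewarded action therefore has probability at most

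$$
\frac1{1+\left(\frac{1+\kappa}{1-\kappa}\right)^{p-1}}\le\frac1{1+e^{2(p-1)\kappa}}=\frac{1-\tanh((p-1)\kappa)}2 .
$$

This completes the induction. Action 1 earns at least $T/2$, which gives the claim.

*Exponential link.* Let $S(x)=1/(1+e^{-x})$. If $\tau\ge T/2$, use rewards $(1,0)$ and exact estimates. Each round adds at least $1-S(2)>1/10$ to $R^1$.

Otherwise let $k=\lfloor\tau\rfloor$ and use rewards $(1,0)$ for $k$ rounds. Then alternate a round with estimate $(1-\kappa)R$ and rewards $(1,0)$, and a round with estimate $(1+\kappa)R$ and rewards $(0,1)$. Each pair increases $R^1$ by

$$
S\left(\frac{(1+\kappa)(k+1)}\tau\right)-S\left(\frac{(1-\kappa)k}\tau\right)\ge S(1+\kappa)-S(1)\ge\kappa S'(2)>\frac\kappa{10}.
$$

There are at least $(T-2)/4$ complete pairs, and the other rounds do not decrease $R^1$. ∎

### B.2 Proof of Theorem 4

Suppose $|\tilde x-x|\le\kappa|x|$. If $x\le0$, then $f(\tilde x)=f(x)=0$. If $x>0$, then $(1+\beta\tilde x)/(1+\beta x)\in[1-\kappa,1+\kappa]$. In both cases $|f(\tilde x)-f(x)|\le\beta$.

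Let $F(x)=\int_0^xf$ and $G_t=\sum_\phi F(R_t^\phi)$. Since $f$ is $\beta$-Lipschitz, Lemma A.1 and (1) give

$$
G_t-G_{t-1}\le\bigl(f(R_{t-1})-f(\tilde R_{t-1})\bigr)\cdot\rho_t+\frac\beta2\|\rho_t\|_2^2\le\frac32\beta\mu .
$$

We have $F\ge0$, and concavity of $f$ on $[0,\infty)$ gives $F(x)\ge xf(x)/2$ there. Hence $y=\beta\max_\phi(R_T^\phi)^+$ satisfies $y\ln(1+y)\le3\beta^2\mu T$. Apply (2). ∎

### B.3 Proof of Theorem 5

Let $N=|\Phi|$ and $M=m\tau$. We show that no regret exceeds $M$ up to time $T$. This is trivial if $M\ge T$, so assume $M<T$.

Set $\theta=\kappa m+1/\tau$ and $u=200\kappa T/\tau\in[0,1]$. Then

$$
\frac{\theta T}\tau=m\left(\frac u{200}+\frac{(1-u)^2}{200^2}\right)\le\frac m{200},\qquad\text{so}\qquad\beta\le\theta\le\frac1{200}. \tag{3}
$$

Write $\ell(x)=\ln(1+\beta x^+)$ and $E(x)=e^{x^+/\tau}$, so that $f=\ell E$. Let $F(x)=\int_0^xf$. Concavity of $\ell$ on $[0,\infty)$ gives

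$$
F(x)\ge\frac{x^+\ell(x)}2\ \text{ for all }x,\qquad F(x)\ge\int_{x-\tau}^xf\ge\frac{\tau f(x)}{2e}\ \text{ for }x\ge\tau. \tag{4}
$$

Also, $\ell(\tau)=\ln(2+\kappa\tau)\ge\Lambda\ge\ln2$.

*Sensitivity of the link.* Fix $x\le M$. Call $y$ a neighbor of $x$ if $|y-x|\le1$ or $|y-x|\le\kappa|x|$. Since $\ln\frac1{1-\kappa}\le2\kappa$, a neighbor satisfies $|\ell(y)-\ell(x)|\le2\beta$. It also satisfies $|y^+-x^+|\le1+\kappa x^+\le\theta\tau$. Therefore

$$
\begin{aligned}
|f(y)-f(x)|&\le|\ell(y)-\ell(x)|\,E(y)+\ell(x)\,|E(y)-E(x)|\\
&\le4\beta E(x)+2f(x)\frac{1+\kappa x^+}\tau .
\end{aligned}
$$

If $x\le\tau$, then $E(x)\le e$ and $\ell(x)\le\beta\tau$. By (4), the last expression is at most $6e\beta+4e\kappa F(x)/\tau$. If $x\ge\tau$, then $E(x)\le f(x)/\ln2$, so it is at most $8\theta f(x)\le16e\theta F(x)/\tau$. In either case,

$$
|f(y)-f(x)|\le17\beta+44\,\theta F(x)/\tau. \tag{5}
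$$

*Induction.* Let $G_k=\sum_\phi F(R_k^\phi)$. Fix $t\le T$ and suppose all regrets before time $t$ are at most $M$. For $k\le t$, the mean value theorem and Lemma A.1 give

$$
G_k-G_{k-1}=\sum_\phi\bigl(f(\xi^\phi)-f(\tilde R_{k-1}^\phi)\bigr)\rho_k^\phi,
$$

where $\xi^\phi$ lies between $R_{k-1}^\phi$ and $R_k^\phi$. Both arguments of $f$ are neighbors of $R_{k-1}^\phi$. Thus (5) yields

$$
G_k\le(1+88\theta/\tau)G_{k-1}+34\beta N.
$$

Using (3) and $m\le e^{0.37m}$,

$$
G_t\le34\beta NT\,e^{88\theta T/\tau}\le0.17\,\tau Ne^{0.81m}.
$$

The choice of $m$ ensures $N\le\Lambda e^{0.19m}$. Hence, by (4),

$$
G_t\le0.17\,\tau\Lambda e^m<\frac{\tau\Lambda e^m}{2e}\le F(M).
$$

Since $F$ is nonnegative and nondecreasing, every regret at time $t$ is below $M$. ∎

### B.4 Proofs of Theorem 6 and Corollary 7

Fix $\phi$, omit it from the notation, and put $X_t=R_t-\gamma$. Then $X_t\le C_t$ for all $t$. This holds at $t=0$ and whenever $z_t=0$, because then $X_t\le0$. When $z_t=1$, it is preserved because $\rho_t\le\alpha_t$. Moreover, $C_t>0$ implies $X_t\ge-2\gamma$.

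Define

$$
P_t=X_t\ln(1+C_t)+(1+2\gamma)C_t.
$$

These two facts give $P_t\ge X_t^+\ln(1+X_t^+)$, and $P_0=0$. We have

$$
P_t-P_{t-1}-\rho_t\ln(1+C_{t-1})=X_t\ln\frac{1+C_t}{1+C_{t-1}}+(1+2\gamma)(C_t-C_{t-1}).
$$

If $z_t=1$, the right side is at most

$$
\frac{C_t\alpha_t}{1+C_{t-1}}+(1+2\gamma)\alpha_t\le2(1+\gamma)\alpha_t.
$$

If $z_t=0$, it equals $-X_t\ln(1+C_{t-1})-(1+2\gamma)C_{t-1}$. This is nonpositive, since either $C_{t-1}=0$ or $X_t\ge-2\gamma-1$.

Summing over $t$ and $\phi$, Lemma A.1 and (1) give $\sum_\phi P_T^\phi\le B$, where $B=2(1+\gamma)\mu T$. Theorem 6 follows from (2) and $\ln(1+\sqrt B)\ge\frac12\ln(2T)$.

For Corollary 7, let $w=2b+1$. Hold the policy fixed within each batch, and treat the batch as one round with its average reward. The regret after $k$ batches is then $R_{kw}/w$. If its absolute value exceeds 2, all regrets within that batch have the same sign and absolute value above $b$. The majority label is then correct, so the batch labels have margin 2.

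Apply Theorem 6 to the $\lfloor T/w\rfloor\ge T/(2w)$ complete batches, and add at most $w$ for the remaining rounds. This gives

$$
R_T^\phi\le3w+\frac{12\mu T}{\ln(T/w)}.
$$

Finally, $w\le T/\ln(T/w)$. ∎

### B.5 Proof of Lemma 8

It suffices to treat $h\ge1$ and to bound the expected length by $O(h(1+I(c,h))/\eta)$. For $h<1$, run the phase with $h=1$ and use $I(c,1)\le2$.

*Reduction to two coordinates.* In each round let $\pi_i=\sigma_t(A_i)/\sigma_t(A_1\cup A_2)$, with $\pi_i=1/2$ if the denominator vanishes. The environment uses two kinds of move.

- A **push on $i$** gives reward 1 to $A_i$, reward 0 to $A_{3-i}$, and reward $\pi_i$ to every other action.
- A **pause** gives reward 0 to every action.

Under a push on $i$ the learner earns exactly $\pi_i$. The regrets in $A_i$ rise by $\pi_{3-i}$, those in $A_{3-i}$ fall by $\pi_i$, and all others are unchanged. We therefore need only track the pair $x=(x_1,x_2)$ of regrets in the two sets. Each push moves this pair by exactly 1 in $\ell_1$ distance.

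*The potential.* Define

$$
d(u)=1+\min\{\kappa|u|,h\},\qquad g(u)=\int_c^u\frac{dv}{d(v)}.
$$

Since $d$ is 1-Lipschitz and at least 1,

$$
|u-v|\le\frac{d(v)+1}2\quad\Longrightarrow\quad\frac{d(v)}3\le d(u)\le2d(v). \tag{6}
$$

Let $\mathcal J$ be the set of points within $(d(v)+1)/2$ of some $v\in[c-h,c+h]$. It is an interval contained in $[c-3h,c+3h]$. Because $1/d(u)\le1/(1+\kappa|u|)+1/h$, we have $|g|\le I(c,h)+2$ on $[c-h,c+h]$. By (6), $|g|\le I(c,h)+5$ on $\mathcal J$.

Set

$$
\lambda=\frac{3(I(c,h)+5)}\eta,\qquad w(u)=\int_c^u(\lambda+g(v))\,dv,\qquad W(x)=w(x_1)+w(x_2).
$$

Then $w''=1/d$, and on $\mathcal J$,

$$
(1-\eta/3)\lambda\le w'\le(1+\eta/3)\lambda. \tag{7}
$$

In particular, these slopes are at least 1 and within a factor 2 of each other. Also, $W\le7\lambda h$ on $\mathcal J^2$.

Suppose $x\in\mathcal J^2$ and $W(x)\ge0$. If one coordinate is at most $c-h$, then (7) forces the other to be at least

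$$
c+\frac{1-\eta/3}{1+\eta/3}\,h\ge c+(1-\eta)h.
$$

So either the target of the phase has been reached, or $x\in[c-h,c+h]^2$.

*A block.* The phase is a sequence of blocks. A block starts at some $x\in[c-h,c+h]^2$ with $W(x)\ge0$, as holds initially. Let $\omega_i=w'(x_i)$. Give a round type 1 if $\omega_1\pi_2\ge\omega_2\pi_1$, and type 2 otherwise. In a round of type $j$, the displacement caused by a push on $j$ has nonnegative inner product with $\omega$.

At the start of the block, the environment secretly draws $\zeta$ uniformly from $\{1,2\}$. It pushes on $\zeta$ in rounds of type $\zeta$ and pauses in the others. For both $j=1,2$, it tracks the position $y^{(j)}$ that the observed policies would produce if $\zeta=j$. It keeps reporting the regrets from the start of the block as long as

$$
|y_i^{(j)}-x_i|\le\frac{d(x_i)-1}2\qquad\text{for all }i,j\in\{1,2\}. \tag{8}
$$

These reports are admissible, because $|y_i-x_i|\le\kappa|x_i|/2$ implies $|y_i|\ge|x_i|/2$ and hence $|y_i-x_i|\le\kappa|y_i|$. After the first round in which (8) fails, it reports the true regrets and the block ends. The phase ends if the target has been reached, and otherwise a new block begins.

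Each coordinate of $y^{(j)}$ moves monotonically, so $\|y^{(j)}-x\|_1$ equals the number $B_j$ of rounds of type $j$. Coordinate $i$ moves by at most $(d(x_i)+1)/2$ in total. The block is therefore finite and stays in $\mathcal J^2$. Convexity gives $W(y^{(j)})\ge W(x)$ for both $j$, so any subsequent block has a valid starting point.

*The gain in a block.* Let $B=B_1+B_2$ and $d_*=\min_id(x_i)$. The two cases are symmetric, so assume $B_1\ge B_2$. Since (8) has failed,

$$
B_1\ge\max\{1,(d_*-1)/2\}\ge d_*/3.
$$

Write $y^{(1)}=x+(u,-v)$, where $u,v\ge0$ and $u+v=B_1$. Taylor's theorem and (6) give

$$
W(y^{(1)})-W(x)\ge(\omega_1u-\omega_2v)+\frac{u^2}{4d(x_1)}+\frac{v^2}{4d(x_2)} .
$$

The first term is nonnegative, so $v\le2u$ and $u\ge B_1/3$. If $v\le B_1/5$, the first term is at least $\omega_1(u-2v)\ge2B_1/5$. Otherwise both $u$ and $v$ exceed $B_1/5$, and the quadratic terms contribute at least $B_1^2/(100d_*)\ge B_1/300$. In either case the gain is at least $B/600$.

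Now condition on the past and on all of the learner's private randomness. The reports within the block do not depend on $\zeta$, so neither do the policies, the length $B$, or the two endpoints. One value of $\zeta$ increases $W$ by at least $B/600$, and the other does not decrease it. The conditional expected gain is thus at least $B/1200$.

The potential starts at zero and never exceeds $7\lambda h$. Summing over blocks and using monotone convergence, the expected length of the phase is at most

$$
8400\lambda h=\frac{25200\,h\,(I(c,h)+5)}\eta .
$$

In particular, the phase ends almost surely. ∎

### B.6 Proof of Theorem 2

**Upper bound.** Always $V\le T$. We use $\ln(1+z)\ge\frac12\min\{1,z\}$ for $z\ge0$.

- If $\kappa\le1/2$ and $n\ge\Lambda$, apply Theorem 5. Here $m\le12\ln(1+n/\Lambda)$ and $m=O(\ln n)$.
- If $\kappa\le1/2$ and $n<\Lambda$, then $\kappa^2T>5$. In Theorem 4 we have $\kappa\le\beta\le2\kappa$, and the denominator is at least $\Lambda/2$. Hence $V\le12\kappa nT/\Lambda\le24\kappa T\ln(1+n/\Lambda)$.
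- If $\kappa>1/2$, apply Theorem 6 with $z_t^a=\mathbf 1[\tilde R_t^a>0]$ and $\gamma=0$. Since $\Lambda\le2\ln(2T)$, we get $V\le T\min\{1,8n/\Lambda\}=O(\kappa T\ln(1+n/\Lambda))$.

**Lower bound.** Extend the learner arbitrarily beyond round $T$, and let $J=\lfloor\log_2n\rfloor$. Start with $2^J$ live actions, and call their common regret the *level*. Each phase applies Lemma 8 to two halves of the live set and keeps a half that reaches the target. Up to $J$ phases are available. The function $I(c,h)$ is nonincreasing in $c\ge0$, so lower bounds on the levels suffice for bounding the lengths.

After its last phase the environment pauses. By Markov's inequality,

$$
\text{a schedule reaching level }M\text{ in expected time at most }T/2\text{ gives }V\ge M/2. \tag{9}
$$

*The square-root term.* This term is classical [9], and we include a derivation covering all $T$ and $n$. A phase with $\eta=1/2$ and $h\ge1$ gains $h/2$ in expected time at most $8Kh^2$, since $I(c,h)\le2h$. If $T\ge16K$, run $j=\min\{J,\lfloor T/(16K)\rfloor\}$ phases with $h=\sqrt{T/(16Kj)}$. If $T<16K$, one push on the less likely of two actions gives $V\ge1/2$. In both cases,

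$$
V=\Omega\bigl(\min\{T,\sqrt{TJ}\}\bigr). \tag{10}
$$

It remains to prove $V=\Omega(Q)$, where $Q=\min\{T,\kappa T\ln(1+n/\Lambda)\}$. Let $K_2$ be a large universal constant, chosen below. If $\kappa T\le K_2$, then $Q=O(\min\{T,J\})$ and (10) suffices. So assume $\kappa T>K_2$.

Take $b>0$ and integers $k\ge0$ and $0\le j\le1/\kappa$ with $1+k+j\le J$. The schedule has three parts.

*One initial phase.* Use $h=2b$ and $\eta=1/2$ to reach level $b$. Since $I(0,2b)=\frac2\kappa\ln(1+2\kappa b)$, the expected length is

$$
O\Bigl(1+\frac b\kappa\ln(2+\kappa b)\Bigr).
$$

*$k$ doubling phases.* Put $b_0=b$. For $0\le i<k$, use

$$
\eta_i=\frac1{4(k-i)^2},\qquad h_i=(1-\eta_i)b_i,\qquad b_{i+1}=2(1-\eta_i)b_i .
$$

From level at least $b_i$, this phase reaches at least $b_i+(1-\eta_i)^2b_i\ge b_{i+1}$. Since $\sum_i\eta_i<1/2$, the final level is at least $\bar b=2^{k-1}b$. Also $b_i\le2^ib$, and

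$$
I(b_i,h_i)\le\frac1\kappa\ln\frac2{\eta_i}\le\frac1{\kappa\eta_i}.
$$

The total expected length is therefore

$$
O\left(\sum_{i<k}\Bigl((k-i)^2+\frac{2^ib\,(k-i)^4}\kappa\Bigr)\right)=O\Bigl(2^k+\frac{2^kb}\kappa\Bigr).
$$

*$j$ final phases.* Put $c_i=\bar b(1+i/9)^2$. For $0\le i<j$, use $\eta=1/2$ and $h_i'=\frac{\bar b}2(1+i/9)$. Then

$$
c_{i+1}-c_i\le\frac{19}{81}\,\bar b\,(1+i/9)\le\frac{h_i'}2,
$$

so the level after $i$ of these phases is at least $c_i$. Since $h_i'\le c_i/2$,

$$
h_i'\,I(c_i,h_i')\le\frac{4(h_i')^2}{\kappa c_i}=\frac{\bar b}\kappa .
$$

Moreover $h_i'\le\bar b/\kappa$, because $i\le1/\kappa$. Each of these phases thus has expected length $O(1+\bar b/\kappa)$.

Altogether, the schedule reaches level at least $2^kb(1+j)^2/162$. For a universal $K_1\ge1$, its expected length is at most

$$
K_1\left[2^k+j+\frac b\kappa\Bigl(\ln(2+\kappa b)+2^k(1+j)\Bigr)\right]. \tag{11}
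$$

*Choice of parameters.* Let $k_0=\lceil\log_2\Lambda\rceil$. This is nonnegative because $\Lambda>1/2$, and $\Lambda\le2^{k_0}<2\Lambda$. Choose

$$
k=\min\{k_0,J-1\},\qquad j=\min\{J-1-k,\lfloor1/\kappa\rfloor\},\qquad b=\frac{\kappa T}{12K_1\Lambda(1+j)} .
$$

As $b\le\kappa T$, we have $\ln(2+\kappa b)\le\Lambda$. The part of (11) involving $b$ is then at most $T/4$. The rest is at most $K_1(2\ln(2+T)+T/K_2)$. Since $T>K_2$, this is also at most $T/4$ when $K_2$ is large enough. Now (9) gives

$$
V=\Omega\left(\kappa T\,\frac{2^k(1+j)}\Lambda\right).
$$

If $k=J-1$, then $2^k>n/4$. Hence $V=\Omega(\kappa Tn/\Lambda)=\Omega(Q)$.

Otherwise $k=k_0<J-1$, so $2^k\ge\Lambda$ and $1+j\ge\min\{J-k_0,1/\kappa\}$. Since $n/\Lambda<2^{J-k_0+2}$, we have $\ln(1+n/\Lambda)\le4(J-k_0)$. Again $V=\Omega(Q)$.

Together with (10), this proves the lower bound. ∎
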